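# Learning from First Discrepancies When the Checks Can Be Reordered

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Certik's model of learning from first discrepancies, a hypothesis is checked on up to $D$ queries and the run halts at its first error. The numbers of runs and of distinct hypotheses needed for learning both grow linearly with $D$. We ask how much of this cost is due to the order of the checks. We let the learner permute the positions before each run, subject to a partial order of prerequisites, while the loss still refers to the original order. For every partial order, the minimax costs are those of the original model with $D$ replaced by the length of the longest chain of prerequisites, up to logarithmic factors. Without prerequisites, the dependence on $D$ thus becomes polylogarithmic for every VC class, record law and prefix-observable loss. We also determine two trade-offs up to logarithmic factors. At fixed accuracy, a restriction to $W$ predetermined orders adds $D/W$ to the effective horizon. For the realizable discrepancy loss without prerequisites, a budget of $V$ distinct hypotheses leads to $dD^{1/V}/\varepsilon$ runs in VC dimension $d$. The proof uses dyadic shuffles, a bound on increasing subsequences of hitting times, and a stack argument that replaces the depth-robust graph of the original learner.

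## 1 Introduction

A checklist is written in one order, but it can often be worked through in another. Many tests of a test suite are independent, and a step of a proof may use only a few earlier steps. When checking halts at the first error, the order decides which error is seen and what stays hidden.

Certik [C] determined the cost of learning from such halted runs when the order is fixed. A member of a class $\mathcal H$ of VC dimension at most $d$, called the pilot, is checked on a fresh record of at most $D$ queries. Let $f$ bound the least probability of an error, and let $r$ bound the least risk. Excess risk $\varepsilon$ can then be reached with $\widetilde O((d+1)[D(f+\varepsilon)+r]/\varepsilon^2)$ runs, or resets, and $\widetilde O(D(1+f/\varepsilon))$ distinct pilots. Both orders are necessary.

We ask whether the factor $D$ remains when the learner may reorder the checks. The learner must choose the order before it sees the record, and it must respect a given partial order of prerequisites. Nothing else changes. In particular, a hypothesis is still charged for its first error in the *original* order.

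**The height replaces the horizon.** Let $\Delta$ be the number of positions in a longest chain of prerequisites. Our learner uses

$$
N=\widetilde O\Big((d+1)\frac{\Delta(f+\varepsilon)+r}{\varepsilon^2}\Big)\ \text{resets and}\quad
V=\widetilde O\Big(\Delta\Big(1+\frac f\varepsilon\Big)\Big)\ \text{distinct pilots}
$$

(Theorem 3.1). Both orders are necessary for every partial order (Theorem 3.3). A total order gives back the rates of [C]. The empty order has $\Delta=1$, and $D$ then appears only inside logarithms.

**The price of this gain.** Many different orders are needed. At fixed accuracy, the best list of $W$ orders has effective horizon $\Delta+D/W$ up to logarithmic factors. A growing number of pilots is also needed, even without prerequisites (Theorem 3.4).

### 1.1 How the learner works

The task is to find, simultaneously for all $h\in\mathcal H$, pilots that reach the stopping rank $\tau_h$ of $h$ on most records. One acquisition stage of [C] gets one step further than the pilots it is given. We arrange such stages using three ideas.

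1. *Shuffling permits few improvements.* Fix a sequence of groups of pilots and shuffle a set of positions. The distances reached by the groups are unlikely to have a long strictly increasing subsequence (Lemma 5.2). Stages that keep improving must therefore cross the whole set quickly.
2. *One binary digit at a time.* A global shuffle brings forward the positions after $\tau_h$, where every member of the class may be wrong. We instead shuffle inside dyadic blocks, from large blocks to small. The prefix before $\tau_h$ consists of at most one block of each size, so each scale has only one block to cross (Lemma 6.1). The learner need not know which block it is.
3. *Harmonic weights.* Stages can fail, in correlated ways. Each stage uses its predecessors with weights inversely proportional to their age. A failure then cancels at most one success (Lemma 5.1).

### 1.2 Relation to the closest work

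We use the acquisition stage, the final estimator and the fixed-order lower bound of [C]. We do not use its depth-robust graph or its ownership procedure. The benefit of random counterexamples is well known for realizable equivalence queries [AD, GU, BLMMN]. Section 8 explains how those settings differ from ours.

### 1.3 Scope and organization

All bounds concern resets, pilots and orders, not running time. Sections 2 and 3 contain the model and the results. Sections 4–6 prove the main upper bound, and Section 7 proves the remaining theorems.

## 2 The experiment

### 2.1 Records, losses and risks

We recall the setting of [C]. A *record* is $T=((z_1,y_1),\dots,(z_M,y_M),A)$ with $0\le M\le D$. The label $y_j\in\{0,1\}$ is a fixed unknown function of the query $z_j$, and $A$ is a terminal descriptor. Records are drawn independently from one unknown law.

The *stopping rank* $\tau_g(T)$ is the least $j$ with $g(z_j)\ne y_j$, or $M+1$ if there is none. The *display* of $g$ on $T$ consists of the first $\min(\tau_g,M)$ pairs. If $\tau_g=M+1$, it also contains an end tag and $A$.

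A *loss* is a known function $\lambda(T,j)\in[0,1]$ that, for $j\le M$, depends only on the first $j$ pairs. Put

$$
R(h)=\mathbb E\,\lambda(T,\tau_h(T)),\qquad F(h)=\Pr(\tau_h(T)\le M),
$$

and let $R^*$ and $F^*$ be their infima over $\mathcal H$. The *natural loss* $\mathbf 1\{j\le M\}$ has $R=F$. An *$\varepsilon$-certificate* is a member $\widehat h\in\mathcal H$ together with an interval of width at most $\varepsilon$. It *covers* if the interval contains $R^*$ and $R(\widehat h)$.

We keep the measurability convention and the pattern oracle of [C, Assumptions 2.5 and 2.6]. The oracle returns one member of $\mathcal H$ for each label pattern that the class realizes on a list of displayed queries.

### 2.2 Prerequisites and schedules

**Definition 2.1 (Schedules).** A *prerequisite order* is a known strict partial order $\prec$ on $[D]=\{1,\dots,D\}$ such that $u\prec v$ implies $u<v$. Its *height* $\Delta$ is the largest size of a chain. A *schedule* is an ordering $\sigma$ of $[D]$ in which $u$ precedes $v$ whenever $u\prec v$. The record $T^\sigma$ lists the pairs of $T$ in the order $\sigma$, skipping positions above $M$, and has descriptor $A$.

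**Definition 2.2 (Interaction).** Before each reset the learner chooses a pilot $g\in\mathcal H$ and a schedule $\sigma$. A fresh record $T$ is drawn, and the learner sees the display of $g$ on $T^\sigma$. We write $N$ for the number of resets and $V$ for the number of distinct pilots played.

Suppose that each schedule is drawn uniformly from a fixed list, independently of the pilot. The resulting experiment is the fixed-order experiment for the law of $T^\sigma$. This law has the same function $F$, because reordering does not affect whether a function errs somewhere.

**Conventions.** A *lottery* is a finitely supported distribution on $\mathcal H$, and $\delta_a$ is the point mass at $a$. Logarithms are natural. The notation $\widetilde O$ hides universal constants and polylogarithmic factors in $D$, $d+1$ and the reciprocals of the accuracy and confidence parameters.

## 3 Results

### 3.1 Upper bounds

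**Theorem 3.1 (The height replaces the horizon).** Let $0<\varepsilon,\delta<1$ and $f,r\in[0,1]$, and let $D'$ be an integer with $\Delta\le D'\le D$. There is a learner with the following properties.

(a) On every history it returns an $\varepsilon$-certificate, with
$$
N=\widetilde O\Big((d+1)\frac{D'(f+\varepsilon)+r}{\varepsilon^2}\Big),\qquad V=\widetilde O\Big(D'\Big(1+\frac f\varepsilon\Big)\Big).
$$

(b) If $F^*\le f$ and $R^*\le r$, the certificate covers with probability at least $1-\delta$.

(c) All its schedules belong to a list of size
$$
\widetilde O\Big(\frac D{D'}\cdot\frac{f+\varepsilon}{\varepsilon^2}\Big)
$$
that does not depend on the class, the loss or the record law.

If the number of schedules is of no concern, take $D'=\Delta$. For example, suppose that a check may overtake only checks fewer than $B$ positions before it. Then $\Delta=\lceil D/B\rceil$, so this freedom divides the horizon by $B$.

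The theorem also improves the bounds in the original experiment for a natural family of laws.

**Corollary 3.2 (Exchangeable records).** Suppose that, given $M$, the law of $T$ is invariant under permutations of its pairs. Then the guarantees (a) and (b) with $D'=1$ are attainable without any reordering.

*Proof.* For each $\sigma$, the record $T^\sigma$ has the law of $T$. Run the learner for the empty prerequisite order and ignore its schedules. The joint law of its observations and output is unchanged. ∎

### 3.2 Lower bounds

An *admissible instance* consists of a finite class of VC dimension exactly $d$, a loss, and a record law of horizon $D$ with $F^*\le f$ and $R^*\le r$.

**Theorem 3.3 (Every prerequisite order).** Let $d\ge1$, $0<\varepsilon\le1/16$ and $f,r\in[0,1]$. Fix any prerequisite order and any nonempty set $\Sigma$ of its schedules, possibly all of them. Put
$$
D_\Sigma=\max\big\{\Delta,\ \lfloor D/(|\Sigma|+1)\rfloor\big\}.
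$$
Suppose that a learner chooses its schedules adaptively from $\Sigma$, terminates almost surely, and satisfies $\Pr\{R(\widehat h)\le R^*+\varepsilon\}\ge4/5$ on every admissible instance. Then, for a universal $c>0$,
$$
\sup\mathbb EN\ge c\,d\,\frac{D_\Sigma(f+\varepsilon)+r}{\varepsilon^2},\qquad
\sup\mathbb EV\ge c\,D_\Sigma\Big(1+\frac f\varepsilon\Big),
$$
where each supremum is over admissible instances.

Thus Theorem 3.1 with $D'=\Delta$ is optimal in each resource up to logarithmic factors. At fixed $\varepsilon$ and $\delta$, the two theorems also show that the best list of $W$ schedules has effective horizon $\widetilde\Theta(\Delta+D/W)$. When $W$ is too small for part (c) even with $D'=D$, the fixed-order learner of [C] gives this upper bound.

**Theorem 3.4 (Resets against pilots).** Suppose that there are no prerequisites, the loss is natural, and some member of the class has $F(h)=0$. Let $d\ge1$ and $0<\varepsilon\le1/2$, and let $V$ be an integer with $1\le V\le\log_2D-1$.

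(a) There is a learner that plays at most $V$ distinct pilots, uses $\widetilde O(dD^{1/V}/\varepsilon)$ resets, and has $F(\widehat h)\le\varepsilon$ with probability at least $1-\delta$.

(b) There is a finite class of VC dimension $d$ with the following property. If a learner always uses at most $V$ distinct pilots and $N$ resets, and has $F(\widehat h)\le\varepsilon$ with probability at least $4/5$ under every such law, then $N\ge dD^{1/V}/(22\varepsilon)$.

In this setting, a reset count polylogarithmic in $D$ therefore requires $\Omega(\log D/\log\log D)$ pilots, and this order suffices.

## 4 Propensities and two fixed-order tools

For a lottery $\pi$ and a rank $1\le l\le M+1$, let $Q_\pi(T,l)=\pi\{g:\tau_g(T)\ge l\}$. Fix an *anchor* $a\in\mathcal H$ and numbers $b,\zeta\in(0,1/2]$. A *logger* is a lottery $L$ with $L(a)\ge1/2$. Define

$$
\Phi_\pi(T,l)=\frac{\mathbf 1\{l>\tau_a(T)\}}{Q_\pi(T,l)+b},\qquad
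J_L(T)=\max\{l\le M+1:Q_L(T,l)\ge\zeta\},
$$
$$
\rho_L(h,T)=\min\{\tau_h(T),J_L(T)+1\},\qquad C(b)=22\log(1+1/b)+2 .
$$

**Lemma 4.1 (Acquisition; [C, Lemma 5.2]).** Let $L$ be a logger, $w\in(0,1]$ and $\alpha\in(0,1)$. A procedure $\mathrm{Acquire}(L)$ plays pilots from $L$ on $\widetilde O((d+1)/(\zeta wb))$ resets, where the hidden factor is polylogarithmic in $D$, $d+1$, $1/(\zeta wb)$ and $1/\alpha$. It returns the uniform lottery $p$ on
$$
k=\Big\lceil\frac8b\log\frac{4(D+1)}{\alpha b}\Big\rceil \tag{4.1}
$$
members of $\mathcal H$, counted with multiplicity and called *slots*. For any record law with $F(a)\le w$, with probability at least $1-\alpha$,
$$
\mathbb E_T\,\Phi_p(T,\rho_L(h,T))\le C(b)w\qquad\text{for all }h\in\mathcal H. \tag{4.2}
$$
This holds conditionally on any earlier history that fixes the inputs.

We have rounded up the constant in $C(b)$.

**Lemma 4.2 (Final estimate; from [C]).** Let $\Pi$ be a logger, $t\in(0,1]$, $v\in[0,1]$ and $\beta\in(0,1)$, and let $Z>0$ satisfy $bZ\le t/16$. There is a procedure that plays pilots from $\Pi$ in the original order on
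$$
\widetilde O\Big((d+1)\Big[\frac1{bt}+\frac{v+t+Z}{t^2}\Big]\Big)
$$
resets and always returns a $t$-certificate. The certificate covers with probability at least $1-\beta$ if $R^*\le v$ and
$$
\mathbb E_T\frac{\mathbf 1\{\tau_h>\tau_a\}}{Q_\Pi(T,\tau_h)+b/2}\le Z\qquad\text{for all }h\in\mathcal H. \tag{4.3}
$$

*Proof.* Lemmas E.1–E.3 of [C] give such a certificate, using $\widetilde O((d+1)[W_Y/t+(v+t+c_2)/t^2])$ resets, from any score $Y_h\in[0,W_Y]$ with the following properties. It is computable from the display, it depends on $h$ only through $\tau_h$, and
$$
\mathbb E[Y_h\mid T]\le1,\qquad 0\le R(h)-\mathbb EY_h\le t/16,\qquad \mathbb EY_h^2\le2R(h)+c_2 .
$$
Write $Q_h=Q_\Pi(T,\tau_h)$. For the pilot $g$, let $Y_h=\lambda(T,\tau_h)/Q_h$ if $\tau_g\ge\tau_h$ and $Q_h\ge b/2$, and let $Y_h=0$ otherwise. This score is computable from the display [C, Lemma 6.5(a)]. It is at most $2/b$ and has conditional mean $\lambda(T,\tau_h)\mathbf 1\{Q_h\ge b/2\}$.

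If $\tau_h\le\tau_a$, then $Q_h\ge1/2$. On the other records use $\mathbf 1\{Q_h<b/2\}\le b/(Q_h+b/2)$, and use $1/Q_h\le2/(Q_h+b/2)$ when $Q_h\ge b/2$. By (4.3), the bias is at most $bZ$ and the second moment is at most $2R(h)+2Z$. ∎

## 5 A stack and a bound on ladders

This section is combinatorial and does not involve the class.

### 5.1 Progress despite failed stages

**Lemma 5.1 (Stack).** Let $x_1,\dots,x_S$ be integers not exceeding $y$. Call the stages in a set $B\subseteq[S]$ *bad* and the others *good*. Suppose that
$$
x_s\ge\min(y,x_{s'}+1) \tag{5.1}
$$
whenever $s'<s$ are good and at least half of the stages $s',\dots,s-1$ are good and have value at least $x_{s'}$. Then, for some $n\ge0$, there are good stages $s_1<\dots<s_n$ with $x_{s_1}<\dots<x_{s_n}<y$, and at least $S-2|B|-n$ good stages have value $y$.

*Proof.* Scan the stages in order. Push each good stage on a stack. At each bad stage, pop the top entry if there is one.

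We show by induction on $s$ that (5.1) holds whenever $s$ is pushed directly onto $s'$. The entry $s'$ stayed on the stack between these two stages, so equally many good and bad stages lie strictly between them. Each of the good ones was placed somewhere above $s'$, and by induction its value is at least $x_{s'}$. Together with $s'$, they form more than half of $s',\dots,s-1$. The hypothesis now gives (5.1).

The final stack has at least $S-2|B|$ entries. From bottom to top, their values increase strictly until they reach $y$, and then stay at $y$. Take $s_1,\dots,s_n$ to be the entries with value below $y$. ∎

### 5.2 Ladders under shuffling

Let a set $\Omega$ of at most $D$ points be partitioned into a sequence of at most $\Delta$ nonempty *cells*. A *listing* enumerates $\Omega$ one cell after another, in any order within each cell. A *random listing* uses independent uniform orders in the cells. For $E\subseteq\Omega$, let $\operatorname{hit}(E)$ be the first step at which a point of $E$ is listed, with $\operatorname{hit}(\varnothing)=\infty$.

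A *configuration* is a sequence $\mathcal E_1,\dots,\mathcal E_S$ of families, each consisting of at most $\kappa$ subsets of $\Omega$. Put
$$
X_s=\max_{E\in\mathcal E_s}\operatorname{hit}(E),
$$
with $X_s=0$ for an empty family. A *ladder* is a set of stages $s_1<\dots<s_n$ with $1\le X_{s_1}<\dots<X_{s_n}<\infty$. In the application, $\mathcal E_s$ contains the error sets of the pilots found at stage $s$.

**Lemma 5.2 (Long ladders are rare).** Let $\Delta\le D'\le D$ and $0<\eta\le1/2$, and let $\kappa$ and $m$ be positive integers. Suppose that
$$
\theta=\log\frac{24e^2\kappa}\eta,\qquad m\ge900\,D'\theta\log(eD),\qquad S=12m. \tag{5.2}
$$
Put $q_0=\lceil\theta D/D'\rceil$ and $W_0=\lceil49q_0\kappa\log(D+2)/\eta\rceil$. There is a list of $W_0$ listings, with repetitions allowed, such that every configuration has a ladder of $S/4$ stages in at most $\eta W_0$ of them.

*Proof.* Call a set *simple* if it is empty or lies in one cell. A simple set of size $q\ge1$ in a cell of size $\nu$ is *late* if the first $j$ steps of that cell miss it for some $j>\theta\nu/q$. A ladder is *regular* if its families contain no late set.

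*Late sets.* In a random listing, the first $j$ steps of the cell miss the set with probability $\binom{\nu-j}q/\binom\nu q\le e^{-jq/\nu}$. Hence a simple set is late with probability at most $e^{-\theta}$.

*Regular ladders.* Fix a configuration of simple sets and a set $I$ of $m$ stages. Arrange the sets in the families $\mathcal E_s$, $s\in I$, in a fixed sequence ordered by stage. At each step of a random listing, the *leader* is the first set of this sequence that was not hit at an earlier step, if there is one. Let $\xi$ be the number of steps that hit the current leader.

If $I$ is a ladder, then $\xi\ge m$. Indeed, let $s\in I$. All sets from earlier stages of $I$ are hit before step $X_s$, while some set of $\mathcal E_s$ is not. The leader at that step therefore belongs to $\mathcal E_s$, and it is hit by the definition of $X_s$.

Consider step $j+1$ of a cell of size $\nu$. Given the past, this step hits the leader with probability $q/(\nu-j)$ if the leader is a $q$-element subset of the cell, and with probability zero otherwise. If $j\ge1$ and the leader is not late, this probability is at most
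$$
\frac{\theta\nu}{j(\nu-j)}=\theta\Big(\frac1j+\frac1{\nu-j}\Big).
$$
Let $\Lambda$ be the sum of these conditional probabilities over all steps of all cells. If no set of the sequence is late, then
$$
\Lambda\le\Delta\big(1+2\theta\log(eD)\big)\le m/300 .
$$
An indicator with conditional mean $x$ has conditional exponential moment at most $\exp((e^5-1)x)$ at parameter $5$. Multiplying over the steps gives $\mathbb E\exp(5\xi-148\Lambda)\le1$. So $I$ is a regular ladder with probability at most $e^{-4.5m}$. There are $\binom{12m}m\le(12e)^m\le e^{3.5m}$ choices of $I$, and hence
$$
\Pr(\text{there is a regular ladder of }m\text{ stages})\le e^{-m}. \tag{5.3}
$$

*Choosing the list.* Call a simple set *small* if it has at most $q_0$ points. Put $p=\eta/(24\kappa)$, so that $e^{-\theta}=p/e^2$. Draw $W_0$ independent random listings. We claim that, with positive probability:

(i) each small set is late in at most $pW_0$ listings;

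(ii) each configuration of small sets has a regular ladder of $m$ stages in at most $\eta W_0/2$ listings.

We use the bound $\Pr(\mathrm{Bin}(W_0,x)\ge x'W_0)\le(ex/x')^{x'W_0}$ for $x'\ge x$. A given set violates (i) with probability at most $e^{-pW_0}\le(D+2)^{-2q_0}$, and there are at most $D^{q_0}$ nonempty small sets.

By (5.3) and $m\ge2\log(2e/\eta)$, a given configuration violates (ii) with probability at most
$$
(2e^{1-m}/\eta)^{\eta W_0/2}\le e^{-m\eta W_0/4}\le(D+2)^{-12.25\,mq_0\kappa}.
$$
There are at most $(D+2)^{12mq_0\kappa}$ such configurations. Each of the two union bounds is at most $1/3$, which proves the claim. Fix a list satisfying (i) and (ii).

*Arbitrary configurations.* Replacing a nonempty set by its intersection with the first cell it meets does not change its hitting time. We may therefore assume that all sets are simple. Now *trim* each set with more than $q_0$ points to a fixed subset of exactly $q_0$ points. Write $\widehat X_s$ for the values of the trimmed configuration.

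By (i) and Markov's inequality, the fraction of listings in which at least $m$ stages of the trimmed configuration contain a late set is at most $S\kappa p/m=\eta/2$. Discard these listings, and also those in which the trimmed configuration has a regular ladder of $m$ stages. At most $\eta W_0$ listings are discarded. Consider any remaining one.

Call the first $\lfloor D'\nu/D\rfloor+1$ steps of a cell of size $\nu$ *initial*. There are at most $D'+\Delta\le m$ initial steps in all. A simple set of size $q_0$ that is not late is hit at an initial step, since $\theta\nu/q_0\le D'\nu/D$. The same then holds for its supersets in the cell.

Suppose that stage $s$ has no late set after trimming, and that $X_s$ is a step that is not initial. A set attaining $X_s$ was then not trimmed. Every trimmed set of this stage is hit in an earlier cell or at an initial step of the same cell. Hence $\widehat X_s=X_s$.

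A ladder of $3m$ stages for the original configuration would contain at least $m$ stages of this kind, because its values are distinct. They would form a regular ladder for the trimmed configuration, which was excluded. ∎

If a short list is not required, a fresh random listing can be used instead. The first two parts of the proof bound its probability of a ladder of $S/4$ stages by $12\kappa e^{-\theta}+e^{-m}\le\eta$.

## 6 From dyadic schedules to a joint learner

### 6.1 One precision stage

A precision stage receives a loss, an anchor $a$, and numbers $0<t\le w\le1$, $v\in[0,1]$ and $\beta\in(0,1)$. Put $\ell=\lfloor\log_2D\rfloor+1$. Let $b\le1/2$ be the largest power of two with
$$
bC(b)\le\frac t{320\,\ell w},
$$
and put $\eta=bw$.

For a positive integer $m$, set $S=12m$ and $\alpha=\beta/(\ell S+1)$, take $k$ from (4.1), and put $\kappa=k+1$. Choose the least $m$ for which (5.2) holds. It exists because $\theta$ grows only like $\log\log m$. Finally put $\zeta=1/(8\kappa\log(eS))$. These choices give
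$$
S=\widetilde O(D'),\qquad \frac1b,\ \kappa,\ \frac1\zeta=\widetilde O\Big(\frac wt\Big),\qquad W_0=\widetilde O\Big(\frac D{D'}\cdot\frac w{t^2}\Big). \tag{6.1}
$$

**The schedules.** The *level* of a position is the largest size of a $\prec$-chain ending there. For $0\le i<\ell$, cut $[D]$ into consecutive blocks of length $2^i$, the last possibly shorter. Divide each block into cells by level, ordered by increasing level, and apply Lemma 5.2 to each block.

The list $\Sigma_i$ has $W_0$ members. Its $j$th member goes through the blocks in their original order and uses the $j$th listing in each. This is a schedule: if $u\prec v$, then $u$ lies in an earlier block than $v$, or in an earlier cell of the same block. Moreover, if $\sigma\in\Sigma_i$ and $n\le M$ is a multiple of $2^i$, then for every $g$,
$$
\tau_g(T^\sigma)>n\iff\tau_g(T)>n. \tag{6.2}
$$

**Procedure 1 (One precision stage).**

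1. Put $U_\ell=\delta_a$.
2. For $i=\ell-1,\dots,0$:
   - For $s=1,\dots,S$, form the logger
   $$
   L_{i,s}=\frac14U_{i+1}+\frac1{4\log(eS)}\sum_{s'<s}\frac{u_{i,s'}}{s-s'}+(\text{remaining mass})\,\delta_a .
   $$
   Run $\mathrm{Acquire}(L_{i,s})$, drawing an independent uniform schedule from $\Sigma_i$ at each reset. Let the group $G_{i,s}$ consist of $a$ and the $k$ returned slots. Let $u_{i,s}$ be uniform on these $\kappa$ entries.
   - Put $U_i=S^{-1}\sum_su_{i,s}$.
3. In the original order, run $\mathrm{Acquire}(L_*)$ with $L_*=\frac12\delta_a+\frac12U_0$, and obtain $p_*$.
4. Return the certificate of Lemma 4.2 for $\Pi=\frac12\delta_a+\frac12p_*$ and $Z=20\ell C(b)w$.

The remaining mass in step 2 is at least $1/2$, since $\sum_{j\le S}1/j\le\log(eS)$. In step 4, the choice of $b$ gives $bZ\le t/16$.

### 6.2 Reaching the stopping rank digit by digit

**Lemma 6.1 (Visibility).** Fix the outputs of step 2. Suppose that each satisfies (4.2) for its logger and for the corresponding law of $T^\sigma$. Then, for every $h\in\mathcal H$,
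$$
\Pr_T\big(\rho_{L_*}(h,T)\ne\tau_h(T)\big)\le\ell\,(8C(b)+1)\,bw .
$$

*Proof.* For $0\le i\le\ell$ put
$$
n_i=2^i\big\lfloor(\tau_h(T)-1)/2^i\big\rfloor\le M .
$$
Then $n_\ell=0$, $n_0=\tau_h(T)-1$, and $n_i-n_{i+1}\in\{0,2^i\}$. For $i<\ell$, let $\mathcal A_i$ be the event that at least half of the groups $G_{i,s}$ contain a function $g$ with $\tau_g(T)>n_i$. Let $\mathcal A_\ell$ be the sure event. These events depend on $T$ alone.

On $\mathcal A_0$ we have $Q_{L_*}(T,\tau_h)\ge1/(4\kappa)\ge\zeta$, so $\rho_{L_*}(h,T)=\tau_h(T)$. It therefore suffices to prove, for each $i<\ell$, that
$$
\Pr(\mathcal A_{i+1}\setminus\mathcal A_i)\le(8C(b)+1)bw. \tag{6.3}
$$
Draw $\sigma$ uniformly from $\Sigma_i$, independently of $T$, and put
$$
c_s=\max_{g\in G_{i,s}}\tau_g(T^\sigma),\qquad y=n_i+1,\qquad x_s=\min(c_s,y).
$$

*Bad stages.* Let $B$ be the set of $s$ with $c_s<\rho_{L_{i,s}}(h,T^\sigma)$. For such a stage, neither the anchor nor any slot reaches that rank, so the potential in (4.2) equals $1/b$. Thus $\Pr(s\in B)\le bC(b)w$, and Markov's inequality gives
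$$
\Pr(|B|>S/8)\le8bC(b)w. \tag{6.4}
$$

*Good stages.* By (6.2), $\tau_h(T^\sigma)\ge y$. Hence, for $s\notin B$ and $1\le l\le y$,
$$
Q_{L_{i,s}}(T^\sigma,l)\ge\zeta\quad\Longrightarrow\quad x_s\ge\min(y,l+1). \tag{6.5}
$$
We apply this twice. First, on $\mathcal A_{i+1}$, (6.2) gives $Q_{U_{i+1}}(T^\sigma,n_{i+1}+1)\ge1/(2\kappa)$. For $i+1=\ell$ this propensity is one. Every logger at scale $i$ therefore has propensity at least $1/(8\kappa)\ge\zeta$ at this rank, and every good stage has $x_s>n_{i+1}$.

Second, suppose that at least half of the stages $s',\dots,s-1$ have value at least $x_{s'}$. Each of their lotteries has propensity at least $1/\kappa$ at rank $x_{s'}$, and has weight at least $1/(4(s-s')\log(eS))$ in $L_{i,s}$. Consequently
$$
Q_{L_{i,s}}(T^\sigma,x_{s'})\ge\frac1{8\kappa\log(eS)}=\zeta .
$$
By (6.5), the hypothesis of Lemma 5.1 holds.

*A failure produces a ladder.* Suppose that $\mathcal A_{i+1}\setminus\mathcal A_i$ occurs and $|B|\le S/8$. By (6.2), fewer than $S/2$ stages have $x_s=y$. Lemma 5.1 then gives more than $S/4$ good stages along which $c_s$ increases strictly and satisfies $n_{i+1}<c_s\le n_i$. In particular, $\Omega=\{n_{i+1}+1,\dots,n_i\}$ is a block of scale $i$, and all its positions are present in $T$.

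Let $\mathcal E_s$ consist of the error sets in $\Omega$ of those $g\in G_{i,s}$ with $\tau_g(T)>n_{i+1}$. The block and this configuration are determined by $T$ and do not depend on $\sigma$. At the stages just found we have $X_s=c_s-n_{i+1}$, so these stages form a ladder. By Lemma 5.2, such a ladder exists with conditional probability at most $\eta=bw$ given $T$. Adding (6.4) proves (6.3). ∎

### 6.3 The precision stage and the proof of Theorem 3.1

**Proposition 6.2.** On every history, Procedure 1 returns a $t$-certificate. It uses $\widetilde O((d+1)(D'w+v)/t^2)$ resets, $\widetilde O(D'w/t)$ distinct pilots, and a predetermined list of $\widetilde O(Dw/(D't^2))$ schedules. If $F(a)\le w$ and $R^*\le v$, the certificate covers with probability at least $1-2\beta$.

*Proof.* There are $\ell S+1=\widetilde O(D')$ acquisitions. By (6.1), each uses $\widetilde O((d+1)w/t^2)$ resets. Step 4 uses $\widetilde O((d+1)(w+v)/t^2)$ resets. Every pilot is $a$ or one of the $(\ell S+1)k$ slots, and at most $\ell W_0+1$ schedules are available. This gives the three bounds.

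Reordering preserves $F(a)$. So if $F(a)\le w$, all acquisitions satisfy (4.2) with probability at least $1-\beta$. On this event, Lemma 6.1 and $\Phi_{p_*}\le1/b$ give, for every $h$,
$$
\mathbb E_T\Phi_{p_*}(T,\tau_h)\le C(b)w+\ell(8C(b)+1)w\le10\ell C(b)w .
$$
Since $Q_\Pi+b/2\ge(Q_{p_*}+b)/2$, condition (4.3) holds with $Z=20\ell C(b)w$. Lemma 4.2 completes the proof. ∎

*Proof of Theorem 3.1.* The same procedure supplies its own anchor. Put $J=\lceil\log_2(1/\varepsilon)\rceil$, $t_j=2^{-j}$ and $\beta=\delta/(2J+2)$. Let $a_0$ be any member of $\mathcal H$. For $j=1,\dots,J$, run Procedure 1 for the natural loss with anchor $a_{j-1}$ and
$$
t=t_j,\qquad w=\min(1,f+t_{j-1}),\qquad v=f .
$$
Let $a_j$ be the returned hypothesis. Finally, run the procedure for the target loss with anchor $a_J$, $t=\varepsilon$, $w=\min(1,f+\varepsilon)$ and $v=r$.

Suppose that both ceilings are valid. We have $F(a_0)\le f+t_0$. If $F(a_{j-1})\le f+t_{j-1}$, then call $j$ has valid inputs, and coverage gives $F(a_j)\le f+t_j$. Since $t_J\le\varepsilon$, the last call also has valid inputs when the earlier calls succeed. The total failure probability is at most $2(J+1)\beta=\delta$.

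In all calls $t>\varepsilon/2$ and $w\le f+2t$. Hence $w/t^2\le4(f+\varepsilon)/\varepsilon^2$ and $w/t\le2(1+f/\varepsilon)$. Summing Proposition 6.2 over the $J+1$ calls proves (a) and (c). The lists depend only on $\prec,D,D',\varepsilon,\delta$ and $f$. ∎

**Remark 6.3 (The fixed-order learner needs no random graph).** The fourth open question of [C] asks for an explicit stage graph with small constants. Harmonic weights serve that purpose. In [C, Procedure 2], keep $S=4D$ and take
$$
L_s=\frac1{2\log(eS)}\sum_{s'<s}\frac{p_{s'}}{s-s'}+(\text{remaining mass})\,\delta_a,\qquad\zeta=\frac b{4\log(eS)} .
$$
As in [C], put $x_s=\rho_{L_s}(h,T)$ and call $s$ bad if $Q_{p_s}(T,x_s)<b$. The computation following (6.5) verifies the hypothesis of Lemma 5.1 with $y=\tau_h$. So at least $3D-2|B|$ stages have $x_s=\tau_h$.

The graph is used in [C, Lemma 6.3] only to show that fewer than $D$ such stages force $|B|>D/2$, and this now follows. The indegree factor in the design budget becomes $2\log(4eD)$. For $D=5000$ and failure allowance $10^{-2}$, it falls from $19999$ to less than $22$.

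## 7 The lower-bound constructions

### 7.1 Hiding a fixed order inside every schedule

Theorem 3.5 of [C] states the two inequalities of Theorem 3.3, with $n$ in place of $D_\Sigma$, for the fixed-order experiment of any horizon $n\ge1$. Its other hypotheses are the same as ours. We reduce to it.

*Proof of Theorem 3.3.* Put $n=D_\Sigma$. We first give every position a mark in $\{0,\dots,n\}$ with the following property. In the original order and in each $\sigma\in\Sigma$, the marks $1,\dots,n$ make their first appearances in increasing order.

If $n=\Delta$, mark a longest chain by $1,\dots,n$. Otherwise, for $l=1,\dots,n$, give the mark $l$ simultaneously to the first unmarked position of each of these at most $|\Sigma|+1$ orders. The positions do not run out, since $n(|\Sigma|+1)\le D$. In each order, the position it contributes at round $l$ precedes all positions marked later. In both cases, give the remaining positions the mark $0$.

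Take a fixed-order instance of horizon $n$. Add a dummy query with label $0$, on which every member of the class predicts $0$. This preserves the VC dimension. Map a record $T$ of length $M$ to a record $T'$ of length $D$ with the same descriptor. A position with mark $l\in[M]$ holds $(z_l,y_l)$, and every other position holds the dummy pair.

A member that errs on $T$ at rank $l$ errs on $T'$ at the first appearance of the mark $l$. This holds in the original order and in every $\sigma\in\Sigma$. The prefix up to that point contains all the marks $1,\dots,l$ and no larger mark.

Charge $\lambda(T,l)$ at this position of the original order. Charge $\lambda(T,M+1)$ for survival and zero elsewhere. The new loss is prefix-observable, and every member keeps its values of $F$ and $R$. Moreover, the display of $g$ on $(T')^\sigma$ can be computed from $\sigma$ and the display of $g$ on $T$.

A learner using $\Sigma$ thus yields a fixed-order learner of horizon $n$ with the same resets, pilots and success probability. The cited theorem finishes the proof. ∎

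### 7.2 A fixed budget of pilots

*Proof of Theorem 3.4(a).* Put $\chi=\varepsilon/(2VD^{1/V})$ and start with any $g_1\in\mathcal H$. In round $s=1,\dots,V$, play $g_s$ on $n$ resets with independent uniform schedules. Use the oracle to choose $g_{s+1}$ consistent with these displays. Return $g_{V+1}$.

The events "$h$ disagrees with a displayed pair" realize at most $(2nD+1)^d$ patterns on $2n$ displays. For $n\chi\ge8$, the standard net bound [C, Lemma A.2] says that some such event of probability above $\chi$ is missed with probability at most $2(2nD+1)^d2^{-n\chi/2}$. Thus $n=\widetilde O(d/\chi)$ ensures, with probability at least $1-\delta$, that each $g_{s+1}$ disagrees with a fresh display of $g_s$ with probability at most $\chi$.

Let $q_s$ be the number of errors of $g_s$ on a fresh record $T$. The disagreement occurs exactly when the first checked position at which either function errs is an error of $g_{s+1}$. With the convention $0/0=0$, this gives
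$$
\mathbb E\frac{q_{s+1}}{q_s+q_{s+1}}\le\chi .
$$
Suppose that $q_{V+1}\ge1$. Then some $s\le V$ has $q_{s+1}\ge1$ and $q_s\le D^{1/V}q_{s+1}$, since otherwise downward induction would give $q_1>D$. For this $s$, the displayed ratio is at least $1/(2D^{1/V})$. Therefore $F(g_{V+1})\le2D^{1/V}V\chi=\varepsilon$. Since $V\le\log_2D$, the total $Vn$ has the claimed order. ∎

*Proof of Theorem 3.4(b).* Put $\varrho=\lfloor(D/2)^{1/V}\rfloor$, so that $\varrho\ge2$ and $\varrho\ge D^{1/V}/4$. Let $N_0=\lceil d\varrho/\varepsilon\rceil$ and $K=20d(N_0+1)$. We may assume $N\le N_0$.

*Class and laws.* The queries are the non-root nodes of $d$ disjoint complete $K$-ary trees of depth $V+1$. A member chooses one root-to-leaf path in each tree and predicts one exactly on these paths. No two nodes of one tree are shattered, so the VC dimension is $d$. The truth is a uniformly random member.

A record is empty with probability $1-2\varepsilon$. Otherwise it selects a uniform tree and contains $\varrho^{V+1-j}$ copies of the true node at each depth $j=1,\dots,V+1$, in uniformly random order. Its length is at most $2\varrho^V\le D$, and descriptors are constant. The law is exchangeable, so we may assume that the learner uses the original order. A successful output must have the true leaf in at least $d/2$ trees.

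*Guesses.* The *known depth* of a tree is the largest depth displayed in it so far, initially zero. Condition on the learner's coins and, for every reset, on the selected tree and the sequence of depths in the record. A possible history is then produced by exactly those truths whose paths contain its displayed nodes. Given the history, the true node just below the known depth, if there is one, is therefore uniform among $K$ candidates.

Call a pilot or the output *lucky* if, when chosen, it contains this node in some tree. The probability of any lucky choice is at most $(N+1)d/K\le1/20$.

*Jumps.* Suppose that a pilot follows the true path of the selected tree to depth exactly $j\le V$. It then errs on exactly those queries of the record that have depth greater than $j$. Call the reset a *jump* if the displayed error has depth greater than $j+1$. Such queries form at most a $1/\varrho$ fraction of the pilot's errors. The expected number of jumps is therefore at most $2\varepsilon N/\varrho$.

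Suppose that no choice is lucky, and consider a tree without jumps. By induction, the $s$th distinct pilot follows the true path to depth at most $s-1$ and never displays a node deeper than $s$. The known depth ends at most $V$, and the output misses the true leaf of this tree. Success without luck thus requires at least $d/2$ jumps. Markov's inequality gives
$$
\frac45\le\frac1{20}+\frac{4\varepsilon N}{d\varrho},
$$
and so $N\ge3d\varrho/(16\varepsilon)\ge dD^{1/V}/(22\varepsilon)$. ∎

## 8 Related work

**Random and order-induced counterexamples.** On a single realizable record, the first error under a shuffle is a random counterexample. Angluin and Dohrn [AD] learn finite classes from $O(\log|\mathcal H|)$ random counterexamples in expectation. Chase, Freitag and Reyzin [CFR] give a bound in terms of the Littlestone dimension. Braverman, Livni, Mansour, Moran and Nissim [BLMMN] extend that bound to symmetric counterexample generators, which include first disagreements in a fixed or random order. These results assume a target in the class, and their bounds are not controlled by the VC dimension.

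Głuch and Urbanke [GU] learn VC classes with $d\,\mathrm{polylog}(1/\varepsilon)$ random counterexamples. Theirs is the closest precedent for an exponential gain of the kind obtained here. Their setting is realizable, and their queries are majority votes that need not belong to the class. Theorem 3.1 is agnostic and proper, and its loss may depend on an order different from the one being run.

**Complete traces.** Balcan, Blum, Li and Sharma [BBLS] learn verifiers from supplied annotated traces. No pilot censors their data, so the choice of a checking order does not arise. Further comparisons for fixed-order feedback are in [C, Section 8].

**Classical tools.** The partition into levels is Mirsky's [M]. The stack argument resembles backtracking in noisy search [FRPU]. The fact that sets surviving a long random prefix are small also underlies the analysis of random greedy algorithms [BFS]. The union bound over increasing subsequences is classical [H]. Sampling a short list that works for all inputs is the device of Newman [N].

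## 9 Limitations and open questions

**Computation and constants.** We inherit the possibly exponential pattern oracle of [C]. The short lists of schedules come from an existence proof, although fresh shuffles suffice for parts (a) and (b) of Theorem 3.1. We have not optimized the constants or the logarithmic factors.

**The model.** Reordering is assumed to change neither the queries nor their labels. The ceilings $f$ and $r$ are supplied to the learner, and $f=r=1$ is always allowed.

**Open questions.**

1. The bounds on the number of schedules differ by a factor $(f+\varepsilon)/\varepsilon^2$, apart from logarithms. What is the correct dependence on the accuracy?
2. What is the analogue of Theorem 3.4 for nonzero $F^*$ and for general prerequisite orders?
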